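# EMPIRICAL BOUNDS AT THE PARAMETRIC RATE FOR ARBITRARY LEARNING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an algorithm is trained on $n$ examples, a test set of $k$ further examples certifies its risk with accuracy $k^{-1/2}$. We prove that for the quadratic loss, and for every bounded, Lipschitz and strongly convex loss, this accuracy can be squared, down to the parametric rate. Given any algorithm as a black box and $n+5k$ examples, we build a predictor and an upper confidence bound on its risk, valid under every distribution. The bound exceeds on average the expected risk of the algorithm by $O(n^{-1/2}+k^{-1}\log k)$. No assumption of stability or complexity is made. This rate is optimal up to the logarithm, whereas for the classification error no method improves on $k^{-1/2}$ in general. The main tool is an exact identity showing that leave-one-out estimates become valid bounds once a few well predicted examples are removed at random. It also gives a bound for any classifier, with no label held out, whose accuracy is $n^{-1/2}$ whenever the classifier happens to be stable.

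## 1. THE PRICE OF AN EMPIRICAL BOUND

### 1.1. Introduction

An *empirical bound* is a number, computed from the data, which exceeds the risk of the delivered predictor with prescribed probability under every distribution. Catoni [6] showed that a Gibbs estimator can be assessed on its own training sample, with no reference to the size of the model. His localized bound raises the temperature and adds a relative penalty of order $\lambda/N$, where $\lambda$ is the inverse temperature and $N$ the sample size. Later bounds for Gibbs estimators [7, 18, 20] also contain a complexity term, which is of constant order when the model overfits by a constant amount. The question behind this work is how much accuracy must be given up in order to have a certificate.

For an arbitrary algorithm the benchmark is the hold-out. Setting aside $k$ examples costs $k^{-1/2}$ in the bound and, on average over sample sizes, at most about $k/N$ in training. The resulting price is $N^{-1/3}$, whereas a free test set of size $N$ would give $N^{-1/2}$.

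To our knowledge no better general guarantee was known. The assumption-free bounds for $K$-fold and progressive validation have the order of a single hold-out [3], and Langford asked for better ones [16]. Training with $k$ randomly labeled patterns [10] leaves a term $k^{-1/2}$. Cross-validation with many folds can fail to reach the parametric rate even for empirical risk minimizers [19]. Sharper results assume that the algorithm is stable [2, 4, 14, 21] or non-expansive [23], and stability cannot in general be tested from the available sample [15].

Our main result, Theorem 4.1, concerns strongly convex losses. For *every* algorithm trained on $n$ examples, $5k$ more examples suffice to deliver a predictor whose certified risk is on average at most
$$
\text{expected risk of the algorithm}\;+\;O\Big(\frac1{\sqrt n}+\frac{\log k}{k}\Big).
$$
Thus about $\sqrt n\log n$ extra examples do the work of a test set of size $n$. The delivered predictor is a convex combination of outputs of the algorithm. Theorem 3.1 treats the classification error. Theorem 5.1 shows that the rate is optimal up to the logarithm, and that convexity of the loss alone is not enough.

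The starting point is the use of exchangeability in Section 5 of [6]. We take as parameter the *order* of the sample. The prior is uniform, and the posterior puts well predicted examples last. This posterior is far from the prior, but its entropy cost is refunded by the smaller losses of the examples it selects.

Several ingredients are borrowed. Lemma 2.1 is an identity of the kind found by Jarzynski and Crooks in statistical mechanics [8, 12]. Lemma 2.3 is a classical variance computation [14, 21]. Bagging [5] is known to produce stability [22]. Paying for a comparison of two predictors with the gain from mixing them is an idea from aggregation [1, 17]. The use of unlabeled patterns in Section 3 is due to Kääriäinen [13].

### 1.2. Mathematical framework

Examples $Z=(X,Y)$ are i.i.d. with unknown distribution $P$. A predictor $g$ maps patterns to predictions. The loss $\ell(g,z)=\ell(g(x),y)$ takes values in $[0,1]$, and the risk is $R(g)=P[\ell(g,Z)]$. As in [6], $Q(W)$ denotes the expectation of $W$ under a measure $Q$. The symbols $\mathbb P$ and $\mathbb E$ refer to a whole experiment, randomization included. All functions are assumed measurable.

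A *symmetric rule* $f$ assigns a predictor to each finite sample, regardless of its order. Given a sequence $Z_1,Z_2,\dots$, let $f_m$ be the predictor trained on $Z_1,\dots,Z_m$, and $f_m^{-i}$ the one trained on the same examples except $Z_i$. The risk and the leave-one-out estimate are
$$
R_m=R(f_m),\qquad L_m=\frac1m\sum_{i=1}^m\ell(f_m^{-i},Z_i).
$$

A procedure returns a predictor $g$ and a number $U$. It is *valid at level* $\epsilon$ if $\mathbb P[R(g)>U]\le\epsilon$ for every $P$. We measure its performance by $\mathbb E\max\{U,R(g)\}$, so that nothing is gained by occasionally announcing a false bound. Throughout, $\epsilon\in(0,1)$ and $t=\log(2/\epsilon)$.

The loss is called *curved* if predictions lie in a convex subset of a Euclidean space and, for some $B\ge1$, all $p,p',y$ and all $\alpha\in[0,1]$,
$$
\begin{gathered}
\ell\big((1-\alpha)p+\alpha p',y\big)\le(1-\alpha)\ell(p,y)+\alpha\ell(p',y)-\alpha(1-\alpha)|p-p'|^2,\\
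|\ell(p,y)-\ell(p',y)|\le B|p-p'|.
\end{gathered}\tag{1}
$$
The quadratic loss on $[0,1]$ is curved with $B=2$. So is the Brier score of a vector of class probabilities, after rescaling. Condition (1) is used only in Section 4. We write $\|g\|^2=P[|g(X)|^2]$. The letter $C$ denotes constants depending at most on $B$.

## 2. LEAVING OUT WELL PREDICTED EXAMPLES

### 2.1. A learning lemma for any symmetric rule

Fix a symmetric rule, a number $c\in(0,1/4]$ and integers $2\le N_0<N_1$. For an integer $a\in[N_0,N_1]$, called the *anchor*, build a sequence $Z_1,\dots,Z_{N_1}$ as follows.

1. Draw $a$ independent examples from $P$.
2. *Pruning.* For $m=a,a-1,\dots,N_0+1$, compute the leave-one-out loss $l_i$ of each of the $m$ remaining examples. Remove one with probability proportional to $1-cl_i$, and call it $Z_m$. Number the last $N_0$ examples in uniformly random order.
3. *Growing.* For $m=a+1,\dots,N_1$, draw fresh examples $z$, accepting each with probability $1-c\,\ell(f_{m-1},z)$. The first accepted one is $Z_m$.

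Let $Q_a$ be the law of this sequence. The third step is needed only in Section 4. Put
$$
\psi(x)=-\log(1-cx),\qquad \xi_m=\psi(R_{m-1})-\psi(L_m).
$$

**Lemma 2.1.** *The law $Q_a$ has a positive density $q_a$ with respect to $P^{\otimes N_1}$, and for $N_0\le b\le a\le N_1$,*
$$
\frac{q_b}{q_a}=\exp\Big(\sum_{m=b+1}^a\xi_m\Big).
$$

*Proof.* Given the $a$ initial examples, the permutation which puts them in the order $Z_1,\dots,Z_a$ is chosen with probability
$$
\frac1{N_0!}\prod_{m=N_0+1}^a\frac{1-c\,\ell(f_{m-1},Z_m)}{m(1-cL_m)} .
$$
This is a function of the reordered sample alone. Since $P^{\otimes a}$ is invariant under permutations, the density of the reordered sample is $a!$ times this function. For $m>a$, the conditional density of $Z_m$ is $[1-c\,\ell(f_{m-1},Z_m)]/(1-cR_{m-1})$. Hence
$$
q_a=\exp\Big(\sum_{m=N_0+1}^a\psi(L_m)+\sum_{m=a+1}^{N_1}\psi(R_{m-1})\Big)\prod_{m=N_0+1}^{N_1}\big[1-c\,\ell(f_{m-1},Z_m)\big].
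$$
The last product does not depend on $a$. $\square$

For a window length $1\le\tau\le a-N_0$, define
$$
S_\tau=\sum_{m=a-\tau+1}^a\xi_m,\qquad 
\bar R_\tau=\frac1\tau\sum_{m=a-\tau}^{a-1}R_m,
$$
and define $\bar L_\tau,\tilde R_\tau\in[0,1]$ by
$$
\psi(\bar L_\tau)=\frac1\tau\sum_{m=a-\tau+1}^a\psi(L_m),\qquad
\psi(\tilde R_\tau)=\frac1\tau\sum_{m=a-\tau}^{a-1}\psi(R_m).
$$
The quantity $\bar L_\tau$ is observable, and $\bar R_\tau$ is the risk of the randomized estimator which picks one of $f_{a-\tau},\dots,f_{a-1}$ uniformly. The function $\psi$ is convex, $c\le\psi'\le c/(1-c)$ on $[0,1]$, and $\psi(\tilde R_\tau)-\psi(\bar L_\tau)=S_\tau/\tau$. Therefore
$$
\bar R_\tau\le\tilde R_\tau\le\bar L_\tau+\frac{(S_\tau)_+}{c\tau},\qquad 
\bar L_\tau\le\tilde R_\tau+\frac{|S_\tau|}{c\tau}.\tag{2}
$$
Lemma 2.1 gives $Q_a(e^{S_\tau})=1$, and Markov's inequality yields the following bound.

**Corollary 2.1.** *For any symmetric rule, any $P$ and any fixed $\tau$, with $Q_a$ probability at least $1-\epsilon$,*
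$$
\bar R_\tau\le\bar L_\tau+\frac{\log(1/\epsilon)}{c\tau}.
$$

The leading constant is one, and the remainder is $1/\tau$ where a hold-out gives $1/\sqrt\tau$. For a rule returning a fixed predictor, each removal changes the estimate by $O(1/a)$, so the choice $\tau\approx\sqrt a$ gives the parametric rate.

To choose $\tau$ from the data, fix an integer $K\ge1$. Let $\mathcal T$ be the set of powers of two, including $1$, not exceeding $\min(K,a-N_0)$. Put $\Xi=\log\sum_{\tau\in\mathcal T}\frac{\tau}{2K}e^{S_\tau}$. Then
$$
Q_a(e^{\Xi})\le1,\qquad S_\tau\le\Xi+\log(2K/\tau)\quad(\tau\in\mathcal T).\tag{3}
$$

### 2.2. Localization

Pruned samples are not i.i.d., and the rule might behave badly on them. We now show that this does not happen as long as leave-one-out is accurate on i.i.d. samples. Put
$$
\sigma^2=\max_{N_0<m\le N_1}P^{\otimes m}\big[(L_m-R_{m-1})^2\big].
$$
For $a>N_0$, let $J_a$ be the largest $j\le a-N_0$ such that $\sum_{m=a-j+1}^a|\xi_m|\le1$. Since $|\xi_m|\le1/3$, we have $J_a\ge1$. By Lemma 2.1,
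$$
q_a\le e\,q_m\qquad\text{when } a-J_a\le m\le a.\tag{4}
$$
Neither $\sigma$ nor $J_a$ is observable. They are used only in the analysis.

**Lemma 2.2.** *Let $N_0<m\le a$, and let $W\ge0$ be a function of $Z_1,\dots,Z_m$ which is symmetric in the first $m-1$ variables. Then*
$$
Q_a\big[W\,\mathbb 1(m\ge a-J_a)\big]\le4P^{\otimes m}(W).\tag{5}
$$
*Moreover $Q_a(J_a\le j)\le2j^2\sigma^2$ for $1\le j<a-N_0$, and*
$$
Q_a\big(J_a^{-3/2}\big)\le(a-N_0)^{-3/2}+7\sigma^{3/2}.\tag{6}
$$

*Proof.* Under $Q_m$, the variable $Z_m$ is selected among $m$ i.i.d. examples, each with probability at most $1/[m(1-c)]$. So $Q_m(W)\le\frac43P^{\otimes m}(W)$, and (5) follows from (4).

If $J_a\le j<a-N_0$, then $\sum_{m=a-J_a}^a|\xi_m|>1$. By the Cauchy–Schwarz inequality,
$$
1\le(j+1)\sum_{m=a-j}^a\xi_m^2\,\mathbb 1(m\ge a-J_a).
$$
As $|\xi_m|\le|L_m-R_{m-1}|/3$, inequality (5) bounds the probability of this event by $4(j+1)^2\sigma^2/9\le2j^2\sigma^2$.

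The variable $V=J_a^{-1}\mathbb 1(J_a<a-N_0)$ thus satisfies $Q_a(V\ge x)\le\min(1,2\sigma^2/x^2)$. Integrating gives $Q_a(V^{3/2})\le4(\sqrt2\sigma)^{3/2}$, which proves (6). $\square$

**Corollary 2.2.** *With $Q_a$ probability at least $1-2\tau^2\sigma^2$, the bound of Corollary 2.1 is at most*
$$
\max_{a-\tau\le m<a}R_m+\frac{1+\log(1/\epsilon)}{c\tau}.
$$

*Proof.* Apply (2) on the event $J_a\ge\tau$. $\square$

The size of $\sigma$ is controlled by mean square stability.

**Lemma 2.3.** *Let $s^2=P^{\otimes m}\big[(\ell(f_{m-1},Z_m)-\ell(f_{m-2},Z_m))^2\big]$. In $L^2(P^{\otimes m})$,*
$$
\|L_m-R_{m-1}\|_2\le\frac1{2\sqrt m}+3s.
$$

*Proof.* Let $u_i=\ell(f_m^{-i},Z_i)-R(f_m^{-i})$. It is centered given the other examples, and has variance at most $1/4$. Define $u_1',u_2'$ in the same way from the predictor trained without both $Z_1$ and $Z_2$. The products $u_1'u_2$, $u_1u_2'$ and $u_1'u_2'$ are centered, so
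$$
P^{\otimes m}(u_1u_2)=P^{\otimes m}\big[(u_1-u_1')(u_2-u_2')\big]\le s^2 .
$$
Hence $\|m^{-1}\sum_iu_i\|_2\le1/(2\sqrt m)+s$. Finally $\|R(f_m^{-i})-R_{m-1}\|_2\le2s$, by comparison with the predictor trained without both $Z_i$ and $Z_m$. $\square$

### 2.3. Example

Consider the Gibbs estimator of [6], with any prior $\pi$. Let $e_z(\theta)\in\{0,1\}$ be the error of the classifier $\theta$ on $z$. Let $\rho_m$ have density proportional to $\exp(-\beta\sum_{i\le m}e_{Z_i})$ with respect to $\pi$, and put $\ell(f_m,z)=\rho_m(e_z)$. Adding an example $z'$ changes this loss by
$$
-\,(1-e^{-\beta})\,\frac{\operatorname{Cov}_{\rho_m}(e_z,e_{z'})}{\rho_m[\exp(-\beta e_{z'})]} .
$$
Therefore $\sigma\le1/(2\sqrt{N_0})+3(e^\beta-1)\chi$, where $\chi^2$ bounds the mean square of this covariance, for independent $z,z'$ and $N_0-1\le m<N_1$.

The covariance kernel has trace at most $1/4$, so $\chi$ is small as soon as its top eigenvalue is. Corollary 2.2 can thus give a vanishing slack for fixed $\beta$. This is the regime where $\lambda$ is proportional to $N$ and the penalty of [6] does not vanish.

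### 2.4. Comments

Two difficulties remain. The bound concerns predictors trained on pruned samples, which may be worse than the original one. Also, $\sigma$ may be large. Section 3 removes the first difficulty for classifiers. Section 4 removes both for curved losses.

## 3. CLASSIFICATION WITH UNLABELED PATTERNS

Let $f$ be a symmetric classification rule and $\ell$ the classification error. As in Section 5 of [6], we observe $N\ge4$ labeled examples and $N$ further unlabeled patterns. Prune with $c=1/4$, $K=\lfloor\sqrt N\rfloor$, $a=N_1=N$ and $N_0=N-K$. Let $\hat d_m$ be the proportion of unlabeled patterns on which $f_m$ and $f_N$ differ. Put
$$
U=\min_{\tau\in\mathcal T}\Big\{\bar L_\tau+\frac2\tau\sum_{m=N-\tau}^{N-1}\hat d_m+\frac{4[t+\log(2K/\tau)]}\tau\Big\}+\frac{2(t+\log K)}N .
$$

**Theorem 3.1.** *For every rule and every $P$, the classifier trained on the whole labeled sample satisfies $R(f_N)\le U$ with probability at least $1-\epsilon$.*

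*Suppose in addition that, under i.i.d. sampling, $f_m$ and $f_{m-1}$ differ on a fresh pattern with probability at most $\gamma$, for $N_0\le m\le N$. Then, with $\delta=(\gamma+1/N)^{1/2}$,*
$$
\mathbb E\big[U-R(f_N)\big]_+\le C\delta\big[t+\log(\delta\sqrt N)\big].
$$

*Proof.* Let $d_m=P[f_m(X)\ne f_N(X)]$, so that $|R_m-R_N|\le d_m$. Given the pruned sequence, $\exp[N(d_m/2-\hat d_m)]$ has expectation at most one, because $1-e^{-1}\ge1/2$. With probability at least $1-\epsilon/2$ we therefore have $d_m\le2\hat d_m+2(t+\log K)/N$ for all $N_0\le m<N$. With probability at least $1-\epsilon/2$ we have $\Xi\le t$. Validity follows from (2) and (3).

Let $H=\max(1,\lfloor1/\delta\rfloor)\le K$, and let $\tau$ be the largest power of two not exceeding $\min(J_N,H)$. Every $d_m$ in the window is at most
$$
D=\sum_{m=N-\tau+1}^NP[f_m(X)\ne f_{m-1}(X)],
$$
and $\mathbb E D\le4H\gamma\le C\delta$ by (5). By (2), $\bar L_\tau\le R_N+D+4/\tau$.

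Lemma 2.3 gives $\sigma\le C\delta$, so $\mathbb E\tau^{-3/2}\le C\delta^{3/2}$ by (6). To conclude, insert this $\tau$ in the definition of $U$, note that $\hat d_m$ has conditional mean $d_m$, and use
$$
\log(2K/\tau)\le\log(2\delta\sqrt N)+2\sqrt{H/\tau}.\qquad\square
$$

The procedure does not need to know $\gamma$. For nearest neighbor rules with a fixed number of neighbors, $\gamma=O(1/N)$ and the slack is $O(N^{-1/2})$. Combining disagreements with a held-out block of size $k$, as in [13], gives $k^{-1/2}+k\gamma$, which is of order $N^{-1/3}$ when $\gamma$ is of order $1/N$ and $k$ is optimized.

## 4. ARBITRARY ALGORITHMS AND CURVED LOSSES

### 4.1. Undoing the effect of pruning

Assume (1). Growing is the time reversal of pruning. So if pruning tends to damage the predictor, growing tends to improve it, and a good predictor is available somewhere along the sequence. Curvature lets us move most of the way to that predictor at a cost of order $k^{-1}\log k$.

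Take $N_1=N_0+k$, $1\le K\le k$, $c=1/23$, $\alpha=1/22$ and $\lambda=\alpha/B^2$. Draw the anchor with probabilities
$$
p_a=\frac{2(a-N_0)}{k(k+1)},\qquad N_0<a\le N_1,
$$
and build the sequence of Section 2.1. Let $h_m$ be the average loss of $f_m$ on $k$ fresh examples, the same for all $m$. Put $\bar h_\tau=\tau^{-1}\sum_{m=a-\tau}^{a-1}h_m$. For $N_0\le b\le N_1$ and $\tau\in\mathcal T$, define
$$
\begin{aligned}
g_{b,\tau}&=(1-\alpha)f_b+\frac\alpha\tau\sum_{m=a-\tau}^{a-1}f_m,\\
U_{b,\tau}&=\bar L_\tau+\frac{t+\log(2K/\tau)}{c\tau}+(1-\alpha)(h_b-\bar h_\tau)+\frac{t+2\log(k+1)}{\lambda k}.
\end{aligned}
$$
Return the pair $(g,U)$ for which $U_{b,\tau}$ is smallest. If growing needs more than $2k$ draws, stop and return $(f_a,1)$ instead. At most $N_0+4k$ examples are used.

**Proposition 4.1.** *For every symmetric rule, this procedure is valid at level $\epsilon$, and*
$$
\mathbb E\max\{U,R(g)\}\le\max_{N_0\le m\le N_1}P^{\otimes m}(R_m)+C\Big[t\Big(\sigma+\frac1K\Big)+K^{1/2}\sigma^{3/2}+\frac{\log(k+1)}k\Big].
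$$

*Proof.* Each draw is accepted with probability at least $22/23$, so by Hoeffding's inequality the procedure stops early with probability at most $e^{-k/2}$. Stopping preserves validity and adds at most $e^{-k/2}$ to the left-hand side. We may therefore assume that growing is always completed.

*Step 1: validity.* Put
$$
G_{b,m}=R_b-R_m-(h_b-h_m)-\alpha\|f_b-f_m\|^2 .
$$
The difference $\ell(f_b,Z)-\ell(f_m,Z)$ lies in $[-1,1]$ and has variance at most $B^2\|f_b-f_m\|^2$. For a centered variable $W\le2$ and $0\le\lambda\le1/2$, Bernstein's inequality [6, Theorem 2.1] gives $\mathbb Ee^{\lambda W}\le\exp(\lambda^2\mathbb EW^2)$. Conditioning on the sequence, we get $\mathbb E\exp(\lambda kG_{b,m})\le1$. Hence
$$
\Xi'=\log\Big[(k+1)^{-2}\sum_{b,m}\exp(\lambda kG_{b,m})\Big]
$$
satisfies $\mathbb Ee^{\Xi'}\le1$. Every $G_{b,m}$ is at most the nonnegative number $[\Xi'+2\log(k+1)]/(\lambda k)$.

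The predictor $g_{b,\tau}$ is the average of $(1-\alpha)f_b+\alpha f_m$ over the window. So (1) gives
$$
R(g_{b,\tau})\le\bar R_\tau+(1-\alpha)\Big[h_b-\bar h_\tau+\max_mG_{b,m}\Big].
$$
We bound $\bar R_\tau$ with (2). If $\tau\le J_a$, then $S_\tau\le1\le t+\log(2K/\tau)$. If $\tau>J_a$, we use (3). In both cases,
$$
R(g_{b,\tau})-U_{b,\tau}\le\frac{(\Xi-t)_+}{cJ_a}+\frac{(\Xi'-t)_+}{\lambda k}.\tag{7}
$$
The right-hand side does not depend on $(b,\tau)$, and vanishes with probability at least $1-\epsilon$.

*Step 2: an ideal window.* Let $\tau_a$ be the largest power of two not exceeding $\max\{1,\min(J_a/2,K)\}$. Then $\tau_a\in\mathcal T$ and $\min(J_a,K)/4\le\tau_a\le J_a$. Since $\sum_ap_a(a-N_0)^{-3/2}\le4k^{-3/2}$, inequality (6) gives
$$
\mathbb E\,\tau_a^{-3/2}\le C(\sigma+1/K)^{3/2}.\tag{8}
$$
The variables $\Xi_+$ and $\Xi'_+$ have third moments at most $6$. By (7), (8) and Hölder's inequality,
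$$
\mathbb E[R(g)-U]_+\le C(\sigma+1/K).
$$

It remains to bound $\mathbb EU$. Let $R_*=\min_{N_0\le m\le N_1}R_m$. Take $\tau=\tau_a$, and take $b$ with $R_b=R_*$. These choices do not depend on the last $k$ examples, so $h_b-\bar h_\tau$ has conditional mean $R_*-\bar R_\tau$. The bounds on $\psi'$ give $\tilde R_\tau-R_*\le(\bar R_\tau-R_*)/(1-c)$. Using (2) and $\frac c{1-c}+\alpha=\frac1{11}$, we obtain
$$
\mathbb EU\le\mathbb E\Big[R_*+\frac{\bar R_{\tau_a}-R_*}{11}\Big]+\mathbb E\,\frac{1+t+\log(2K/\tau_a)}{c\tau_a}+\frac{t+2\log(k+1)}{\lambda k}.\tag{9}
$$
Since $\log(2K/\tau_a)\le2\sqrt{K/\tau_a}$, the last two terms have the required order, by (8).

*Step 3: moving the anchor.* Put $\Delta_m=R_m-R_*\in[0,1]$. For a fixed sequence, all the $\Delta_m$ and all the windows $I_a=\{a-\tau_a,\dots,a-1\}$ are defined, whichever anchor was drawn. We claim that for every $m$,
$$
\sum_{a\,:\,m\in I_a}\frac1{\tau_a}\le2.\tag{10}
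$$
Let $a^*$ be the largest index in the sum, and $\tau^*=\tau_{a^*}$. There are at most $\tau^*$ terms, which settles the case $\tau^*=1$. Otherwise $J_{a^*}\ge2\tau^*$ and $K\ge\tau^*$. Every index $a$ in the sum then satisfies $J_a\ge J_{a^*}-(a^*-a)\ge\tau^*$, and so $\tau_a\ge\tau^*/2$. This proves (10).

If $a\ge N_0+2$, then $\tau_a\le(a-N_0)/2$. For $m\in I_a$ it follows that $p_a\le2p_m$, while $q_a\le e\,q_m$ by (4). Consequently
$$
\sum_{a\ge N_0+2}\frac{p_aq_a}{\tau_a}\sum_{m\in I_a}\Delta_m\le4e\sum_{m>N_0}p_mq_m\Delta_m .
$$
Integrate with respect to $P^{\otimes N_1}$, and use $4e\le11$:
$$
\mathbb E\big[\bar R_{\tau_a}-R_*\big]\le11\,\mathbb E[R_a-R_*]+p_{N_0+1}.
$$
The first term of (9) is therefore at most $\mathbb ER_a+k^{-2}$. Under $Q_a$ the predictor $f_a$ is trained on an i.i.d. sample, so $\mathbb ER_a=\sum_ap_aP^{\otimes a}(R_a)$. $\square$

### 4.2. Removing the dependence on stability

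An *algorithm* $A$ is any map from sequences of $n$ examples to predictors, possibly randomized. Its expected risk is $r(A)=\mathbb E\,R[A(Z_1,\dots,Z_n)]$, under i.i.d. sampling.

**Theorem 4.1.** *Let the loss be curved. For every algorithm $A$, all integers $n,k\ge1$ and every $\epsilon\in(0,1)$, there is a procedure using at most $n+5k$ examples such that, for every $P$,*
$$
\mathbb P[R(g)>U]\le\epsilon
$$
*and*
$$
\mathbb E\max\{U,R(g)\}\le r(A)+C\Big[\frac t{\sqrt n}+\frac{t^2+\log(k+1)}k\Big].
$$
*The predictor $g$ is an average of outputs of $A$, and $C$ depends only on $B$.*

*Proof.* Averaging $A$ over its randomization and over permutations of its input does not increase $r(A)$. So assume that $A$ is deterministic and symmetric. For $m\ge n$, let $f_m$ be the average of $A$ over all subsamples of size $n$ of $Z_1,\dots,Z_m$. Under i.i.d. sampling, put
$$
r_m=P^{\otimes m}(R_m),\qquad v_m=P^{\otimes(m+1)}\big(\|f_m-f_{m+1}\|^2\big).
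$$

The predictor $f_{m+1}$ is the average of the $f_{m+1}^{-i}$. By (1), the function $p\mapsto\ell(p,y)-|p|^2$ is convex. Jensen's inequality therefore gives
$$
r_{m+1}\le r_m-v_m .
$$

The sequence $v_m$ is nonincreasing. Indeed, call $Z'$ the added example, and separate the subsamples which contain it from the others. This shows that $f_m-f_{m+1}$ equals $n/(m+1)$ times the average of
$$
A(Z_1,\dots,Z_n)-A(Z_1,\dots,Z_{n-1},Z')
$$
over all permutations of $Z_1,\dots,Z_m$. Averaging over a larger group cannot increase the $L^2$ norm.

Take $N_0=n+k$, $K=\min(k,\lfloor\sqrt n\rfloor)$ and $v=v_{n+k-1}$. The two facts above and Lemma 2.3 give
$$
\max_{m\ge N_0}r_m\le r(A)-kv,\qquad\sigma\le\frac1{2\sqrt n}+3B\sqrt v\le\frac1K+3B\sqrt v .
$$
By Proposition 4.1,
$$
\mathbb E\max\{U,R(g)\}\le r(A)-kv+C\Big[t\sqrt v+k^{1/2}v^{3/4}+\frac tK+\frac{\log(k+1)}k\Big].
$$
Young's inequality gives
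$$
Ct\sqrt v\le\frac{kv}2+\frac{C't^2}k,\qquad Ck^{1/2}v^{3/4}=C(kv)^{3/4}k^{-1/4}\le\frac{kv}2+\frac{C'}k .
$$
The unknown $v$ cancels, and $1/K\le1/k+2/\sqrt n$. $\square$

The theorem applies in particular to the class probabilities of a Gibbs posterior under the Brier score. The prior and the temperature are arbitrary, and the posterior may be replaced by the output of a simulation which has not converged.

*Remark 4.1.* Let $(A_m)$ be algorithms for all sample sizes, and fix $\epsilon$. With $m\in(N,2N]$ examples, apply the theorem to $A_{m-5k}$, where $k=\lceil\sqrt{N\log N}\rceil$. The differences $r(A_{m-5k})-r(A_m)$ sum to at most $5k$. On average over $m$, the certified risk thus exceeds the risk of $A_m$, trained on all the data, by $O(\sqrt{\log N/N})$. The same computation gives $N^{-1/3}$ for the hold-out.

*Remark 4.2.* Polynomially many calls to $A$ suffice. Attach two independent uniform tags to each example. Order any sample by its first tags, and use the sum of its second tags modulo one as a seed to draw $n$ independent subsamples of size $n$. Averaging $A$ over these subsamples defines a symmetric rule $\tilde f$ on tagged examples. Condition (1) forces $|p-p'|\le2$, so $\mathbb E\|\tilde f_m-f_m\|^2\le4/n$. Our bounds on $r_m$ and $\sigma$ increase by at most $C/\sqrt n$, and the theorem holds with $O(kn(n+k))$ calls.

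## 5. LOWER BOUNDS

The term $n^{-1/2}$ is needed when $k\le n$, already for a constant algorithm. To see this, take no pattern, Bernoulli labels with mean $1/4$, the quadratic loss and $A\equiv1/4$. A mean larger by a small multiple of $n^{-1/2}$ cannot be reliably distinguished, and it raises the smallest possible risk by the same order.

For the other term, take labels $y=\pm1$ and predictions $p\in[-1,1]$. We consider the quadratic loss $(p-y)^2/4$, and the error rate $(1-py)/2$ of a randomized classifier. The construction is adapted from sparse signal detection [9, 11].

**Theorem 5.1.** *There are absolute constants $\epsilon_0,c_0,k_0>0$ with the following property. For each of these two losses and all $n\ge k\ge k_0$, there are a finite pattern space and an algorithm $A$ on $n$ examples such that every procedure which uses $n+k$ examples and is valid at level $\epsilon_0$ satisfies, for some $P$,*
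$$
\mathbb E\max\{U,R(g)\}\ge r(A)+
\begin{cases}c_0/k&\text{for the quadratic loss,}\\ c_0/\sqrt k&\text{for the error rate.}\end{cases}
$$

*Proof.* Put $\delta=k^{-1/2}$ and $N=n+k$. For $\omega\in\{0,1\}^M$, define $P_\omega$ as follows. The label $Y$ is uniform, and $X=(YW_j)_{j\le M}$, where the $W_j$ are independent signs with means $\delta\omega_j$, independent of $Y$. Under $P_0$ the label is independent of the pattern. So no predictor has risk below $R^\circ$, which is $1/4$ for the quadratic loss and $1/2$ for the error rate.

*Choice of parameters.* Let $\Lambda_m=\prod_{i\le m}(1+\delta W^{(i)})$ be the likelihood ratio of one coordinate after $m$ examples, and write $\mathbb E_0$ for expectation under fair signs. Let $\mathbb P_*$ make the signs i.i.d. with density $(1+\delta W)^{3/2}/\kappa$. The normalizing constant satisfies $1\le\kappa\le1+\delta^2$. Set
$$
q=\tfrac12\exp(-\mathbb E_*\log\Lambda_n)\le\tfrac12,\qquad H=\{\tfrac12\le q\Lambda_n\le2\},\qquad\varphi(x)=\min(x^2,x^{5/4}).
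$$

Under $\mathbb P_*$, the variable $\log\Lambda_m$ is an affine function, with slope in $[2\delta,3\delta]$, of a binomial variable with parameter in $[1/2,3/4]$. The atoms of this binomial law are at most $C/\sqrt m$. For large $m$, those within $\sqrt m$ of its mean are at least $1/(C\sqrt m)$. Since $\varphi(x)\le x^{3/2}e^{-|\log x|/4}$ and $\kappa^k\le e$, changing measure to $\mathbb P_*$ gives
$$
\mathbb P_0(H)\ge\frac{q^{3/2}\kappa^n}{C\delta\sqrt n},\qquad 
\mathbb E_0\varphi(q\Lambda_N)\le\frac{Cq^{3/2}\kappa^n}{\delta\sqrt n}.
$$
With $M=\lceil1/\mathbb P_0(H)\rceil$ we therefore have
$$
M\,\mathbb E_0\varphi(q\Lambda_N)\le C.\tag{11}
$$
Draw the $\omega_j$ independently with mean $q$, and let $\mathbb P$ denote the resulting experiment. The samples of signs of the different coordinates are then independent, each with density $1-q+q\Lambda_m$.

*The algorithm.* This density is at least one on $H$. So with probability at least $1-1/e$, some coordinate $j$ satisfies $H$. For the first such $j$, the posterior probability that $\omega_j=1$ is at least $1/3$. Let $A$ predict $\delta X_j/3$ for the quadratic loss and $X_j$ for the error rate. If there is no such $j$, let it predict $0$. Averaged over $\omega$,
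$$
R^\circ-r(A)\ge\frac{\delta^2}{72}\quad\text{and}\quad R^\circ-r(A)\ge\frac{\delta}{12},\tag{12}
$$
for the two losses respectively.

*A gain is rarely certified.* For $u\ge-1$ we have $(1+u)^{5/4}\le1+\frac54u+C\varphi(|u|)$. Take $u=q(\Lambda_N-1)$, so that $\varphi(|u|)\le\varphi(q\Lambda_N)+q^2$. Jensen's inequality for the convex function $x^2/(1+x)\le\varphi(x)$ gives $q^2\le2\mathbb E_0\varphi(q\Lambda_N)$.

By (11), the likelihood ratio of the whole sample with respect to $P_0^{\otimes N}$ thus has a moment of order $5/4$ at most $C$. The event $F=\{U<R^\circ\}$ has probability at most $\epsilon_0$ under $P_0$, by validity. Hölder's inequality gives $\mathbb P(F)\le C\epsilon_0^{1/5}$.

*The gain is small when it is certified.* Let $\pi_j$ be the posterior probability that $\omega_j=1$ after $N$ examples, and put $V=\sum_j\pi_j^2$. The $\pi_j$ are independent and lie in $[0,1]$, so
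$$
\mathbb EV=M\,\mathbb E_0\frac{(q\Lambda_N)^2}{1-q+q\Lambda_N}\le C,\qquad\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2\le C.
$$
Under the predictive law of a new example, the $W_j$ are independent with means $\delta\pi_j$. The Kullback divergence of this law from $P_0$ is at most $\delta^2V$. By the chain rule and Pinsker's inequality, the conditional mean of $Y$ given $X$ has mean square at most $2\delta^2V$.

The posterior expectation of $R^\circ-R(g)$ is therefore at most $\delta^2V$ for the quadratic loss, and at most $\delta\sqrt V$ for the error rate. Since
$$
R^\circ-\max\{U,R(g)\}\le[R^\circ-R(g)]\,\mathbb 1_F,
$$
the Cauchy–Schwarz inequality bounds the expectation of the left-hand side by $C\epsilon_0^{1/10}\delta^2$ and $C\epsilon_0^{1/10}\delta$ respectively. For small $\epsilon_0$, these are less than half of the quantities in (12). The conclusion holds on average over $\omega$, and hence for some $\omega$. $\square$

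## CONCLUSION

For the quadratic loss, a small fixed level $\epsilon$ and $k\le n$, certifying an arbitrary algorithm with $k$ extra examples costs $n^{-1/2}+k^{-1}$, up to a logarithm. For the classification error the hold-out rate is optimal in the worst case, and stable classifiers escape it without any assumption on the validity of the bound.

The constants have not been optimized. We do not know whether the factor $\log k$ in Theorem 4.1 is necessary, nor what the best dependence on $\epsilon$ is.

## REFERENCES

[1] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, *NIPS*, 2007.

[2] P. Bayle, A. Bayle, L. Janson and L. Mackey, Cross-validation confidence intervals for test error, *NeurIPS*, 2020.

[3] A. Blum, A. Kalai and J. Langford, Beating the hold-out: bounds for K-fold and progressive cross-validation, *COLT*, 1999.

[4] O. Bousquet, Y. Klochkov and N. Zhivotovskiy, Sharper bounds for uniformly stable algorithms, *COLT*, 2020.

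[5] L. Breiman, Bagging predictors, *Machine Learning* **24**, 1996.

[6] O. Catoni, Localized empirical complexity bounds and randomized estimators, *preprint*, 2003.

[7] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes **56**, 2007.

[8] G. E. Crooks, Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences, *Phys. Rev. E* **60**, 1999.

[9] D. Donoho and J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, *Ann. Statist.* **32**, 2004.

[10] S. Garg, S. Balakrishnan, J. Z. Kolter and Z. C. Lipton, RATT: leveraging unlabeled data to guarantee generalization, *ICML*, 2021.

[11] Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, *Math. Methods Statist.* **6**, 1997.

[12] C. Jarzynski, Nonequilibrium equality for free energy differences, *Phys. Rev. Lett.* **78**, 1997.

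[13] M. Kääriäinen, Generalization error bounds using unlabeled data, *COLT*, 2005.

[14] S. Kale, R. Kumar and S. Vassilvitskii, Cross-validation and mean-square stability, *Innovations in Computer Science*, 2011.

[15] B. Kim and R. F. Barber, Black-box tests for algorithmic stability, *Information and Inference* **12**, 2023.

[16] J. Langford, The cross validation problem, *COLT*, 2005.

[17] G. Lecué and P. Rigollet, Optimal learning with Q-aggregation, *Ann. Statist.* **42**, 2014.

[18] A. Maurer, Generalization of the Gibbs algorithm with high probability at low temperatures, arXiv:2502.11071, 2025.

[19] I. Nachum, R. Urbanke and T. Weinberger, Minimax limits of k-fold cross-validation via majority, arXiv:2605.25859, 2026.

[20] O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor, PAC-Bayes analysis beyond the usual bounds, *NeurIPS*, 2020.

[21] W. H. Rogers and T. J. Wagner, A finite sample distribution-free performance bound for local discrimination rules, *Ann. Statist.* **6**, 1978.

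[22] J. A. Soloff, R. F. Barber and R. Willett, Bagging provides assumption-free stability, *J. Mach. Learn. Res.* **25**, 2024.

[23] M. J. Wainwright, Wild refitting for black box prediction, arXiv:2506.21460, 2025.
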